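# Ranked Voting after Unlimited Deliberation on Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many voting rules recover a ground truth ranking from voters who form their opinions in independent conversations on a social network. We ask whether this guarantee survives when voters keep revising their rankings, for any length of time and in any order, using local rules that respect a majority of their neighbors. We show that on networks of large minimum degree, the critical error probability for a voter with $d$ neighbors is $1/(d+1)$, in place of Condorcet's $1/2$. Suppose that initial error probabilities are at most $c/(d+1)$ for some $c<1$, and are $o(1/d)$ as $d\to\infty$. Then every pairwise-majority consistent rule is accurate in the limit on all networks whose minimum degree exceeds a constant depending only on $c$. For $c<1/2$, no degree condition is needed. For every $c>1$, there are networks of arbitrarily large minimum degree on which one revision per voter, in a fixed order, defeats every voting rule.

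## 1 Introduction

When votes are noisy estimates of a true ranking, a basic requirement of a voting rule is *accuracy in the limit*: the probability of returning the true ranking should tend to 1 as the electorate grows [Caragiannis *et al.*, 2013]. Procaccia et al. [2015] showed that this requirement can be met even when an unknown social network correlates the votes. In their model, each edge carries an independent noisy conversation, and each voter ranks the alternatives after averaging her own conversations. Under a condition on the averaging weights, all pairwise-majority consistent (PM-c) rules are accurate in the limit.

Their voters form an opinion once and then vote. Real voters go on to hear what their friends concluded, change their minds, and prompt others to do the same. Procaccia et al. list repeated and asynchronous updates as an open direction, and they separately raise the possibility that voters aggregate rankings by local voting rules. Once updates are repeated, one conversation can affect every vote, so arguments based on local dependence no longer apply. Moreover, an election organizer who does not know the network will hardly know who spoke when. We therefore ask:

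> *How competent must voters initially be for the truth to survive on an unknown network, whatever the order and duration of their deliberation?*

**Our Model and Results.** A voter's initial ranking is an arbitrary function of her conversations and a private signal. Voters then revise their rankings by applying local voting rules to their neighbors' current rankings. The local rules must be *majority-consistent*: they return any ranking that more than half of the input votes share. Let $q_v$ be the probability that voter $v$, of degree $d_v$, starts with a wrong ranking. Our positive theorems assume the tail condition $q_v=o(1/d_v)$ as $d_v\to\infty$, which holds under the assumptions of Procaccia et al.

Our main result (Section 5) is a sharp threshold for networks of large minimum degree. If $q_v\le c/(d_v+1)$ with $c<1$, and the minimum degree is large enough in terms of $c$, then only a small fraction of the voters can ever be led astray. Hence all PM-c rules and the modal ranking rule are accurate in the limit. If $c>1$, then however large the minimum degree, a fixed order of revisions can make the *entire* electorate adopt the same wrong ranking with constant probability. No voting rule is then accurate in the limit, even one that knows the network.

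Section 6 applies these results to two standard noise models. For Gaussian conversations with equal weights, a unique closest pair of alternatives, and large noise, we determine the critical minimum degree through its third asymptotic term. For the binary model of Conitzer [2013], we find the exact conversation accuracy, about $0.7008$, above which a wrong consensus has vanishing probability on all networks. Section 7 shows that timing is what makes the requirement so strict. With large minimum degree, any error probability bounded below $1/2$ suffices if updates are synchronous, or if they are randomly timed and the maximum degree is sublinear.

## 2 Related Work

We build on the models of Conitzer [2013] and Procaccia et al. [2015], neither of which has a deliberation phase. The key lemma of the latter paper assumes error probabilities of order $1/d^{1+\epsilon}$ to control voters of high degree. Our results show that a condition of nearly this form becomes necessary once voters deliberate.

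With two alternatives, our process is majority dynamics. Mossel et al. [2014] and Tamuz and Tessler [2015] prove that it preserves information under assumptions of symmetry, expansion, or slow growth. Berger [2001] and Mossel et al. give networks on which a few voters of very high degree mislead the population. In our negative result, voters of high degree may be initially infallible. Auletta et al. [2015] and Bredereck and Elkind [2017] study how the update order can be exploited, and Brill et al. [2016] study the diffusion of rankings, all without a ground truth. Recent work on truth-tracking considers other forms of interaction, including evidence sharing [Bauer and Haret, 2026], imitation [Braha and de Aguiar, 2026], and sequential Bayesian comparisons [Haddadan and Gao, 2026].

Technically, the closest work concerns strict majority bootstrap percolation with independent seeds of density $q$. Rapaport et al. [2011] show that on $d$-regular graphs the seeds do not take over the whole graph if $q<1/d$ (or $q<2/d$ for even $d$). Mitsche et al. [2017] construct regular graphs on which they do take over, with $q=O((\log d)/d)$. Voting requires more than ruling out a complete takeover. The classical potential argument, in the tradition of Goles and Olivos [1980], protects a majority only for $c<1/2$; we record it as Theorem 1. Theorem 2 confines the errors to a small fraction all the way to $c=1$, on irregular graphs and with correlated seeds. Theorem 3 matches it without a logarithmic loss and with an order chosen in advance, using irregular graphs and a constant failure probability.

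## 3 Preliminaries

Let $A$ be a set of $m\ge2$ alternatives. A vote is a ranking of $A$, and a voting rule maps a profile of votes to a ranking.

- A rule is *PM-c* if it returns $\sigma$ whenever, for each pair of alternatives, a strict majority of the votes orders the pair as $\sigma$ does [Caragiannis *et al.*, 2013]. Examples include the Kemeny, Copeland, and Schulze rules.
- A rule is *majority-consistent* if it returns $\sigma$ whenever a strict majority of the votes equal $\sigma$. This family contains all PM-c rules, as well as the modal ranking rule, which selects a most frequent vote [Caragiannis *et al.*, 2014].

A network is a simple undirected graph $G=(V,E)$ with $n$ voters, none of them isolated. Voter $v$ has neighborhood $N(v)$ and degree $d_v$. For $U\subseteq V$, let $\partial U$ be the set of edges with exactly one endpoint in $U$, and let
$$\operatorname{vol}(U)=\sum_{v\in U}(d_v+1).$$

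The *closure* $\operatorname{cl}(U)$ is obtained from $U$ by adding, one at a time and for as long as possible, a voter who has more than half of her neighbors in the current set. It is the smallest superset of $U$ to which no voter can be added. It is therefore independent of the order of additions and monotone in $U$.

We write $x_+=\max(x,0)$. *With high probability* means with probability tending to 1 as $n\to\infty$.

## 4 Our Model

An instance consists of a network and the following components.

- *Ground truth.* There is an unknown true ranking $\sigma^*$.
- *Initial votes.* Each edge $e$ has a conversation $X_e$, and each voter $v$ has a private signal $X_v$. These random variables are mutually independent, with arbitrary distributions. The initial vote of $v$ is any function of $X_v$ and the conversations on her edges. Let $W$ be the set of voters whose initial vote is not $\sigma^*$, and let $q_v=\Pr[v\in W]$.
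- *Deliberation.* The *panel* $P_v$ is $N(v)$ if $d_v$ is odd and $N(v)\cup\{v\}$ if $d_v$ is even, as is usual for avoiding ties. A voter *revises* by applying a majority-consistent rule to the current votes of her panel. At each step, some set of voters revises simultaneously. The sets, the local rules, and the number of steps are arbitrary, and may depend on all the random variables.
- *Election.* A voting rule is applied to the final votes. It is *accurate in the limit* on a sequence of instances with $n\to\infty$ if it returns $\sigma^*$ with high probability.

A sequence of instances satisfies the *tail condition* if there is a nonincreasing function $\beta$, common to all the instances, such that
$$(d_v+1)\,q_v\le\beta(d_v)\ \text{ for all }v,\qquad \lim_{d\to\infty}\beta(d)=0. \tag{T}$$
The assumptions of Procaccia et al. [2015] give $q_v=O(1/d_v^2)$, and hence (T). None of our degree bounds depends on $\beta$, so (T) places no restriction on any fixed range of degrees.

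## 5 Arbitrary Order

We begin with two lemmas based on standard arguments, both proved in Appendix A. The first handles all deliberations at once. The second collects what this section's positive results need from the independence of conversations.

**Lemma 1.** *Let $U\subseteq V$ and $S=\operatorname{cl}(U)$.*

1. *If at some moment all voters outside $U$ hold $\sigma^*$, then all voters outside $S$ hold $\sigma^*$ from then on, even if those in $U$ change their votes arbitrarily.*
2. *$|S|+|\partial S|\le\operatorname{vol}(U)$.*

**Lemma 2.** *Let $\xi_v=\mathbb I[v\in W]-q_v$.*

1. *For any fixed vectors $x_v$, we have $\mathbb E\|\sum_v\xi_vx_v\|^2\le2\sum_vq_v\|x_v\|^2$.*
2. *Assume (T). For each instance, let $F$ be a function on sets of voters with $|F(U)-F(U')|\le\operatorname{vol}(U\triangle U')$. Then $\mathbb E|F(W)-\mathbb EF(W)|=o(n)$.*

**Theorem 1.** *Assume (T), and let $q_v\le c/(d_v+1)$ for all $v$. For every $\delta>c$, with high probability at most $\delta n$ voters ever hold a wrong ranking. In particular, if $c<1/2$, then all majority-consistent rules are accurate in the limit under every deliberation.*

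*Proof.* By Lemma 1, at most $\operatorname{vol}(W)$ voters are ever wrong. This quantity has mean at most $cn$, and it is concentrated by Lemma 2. ■

Without further assumptions, the constant $1/2$ is optimal. Let $G$ be a perfect matching, and fix $\tau\ne\sigma^*$. On each edge, with probability $1/2$ both voters start with $\sigma^*$; otherwise a uniformly chosen endpoint starts with $\tau$ and the other with $\sigma^*$. Thus $c=1/2$. In each split pair, let the correct voter revise. Every pair ends up agreeing on a uniformly random one of the two rankings, and the same happens if their roles are exchanged.

We now show that a large minimum degree raises the constant to 1, and that almost everyone then stays correct. The intuition is as follows. A wrong voter $v$ supplies $d_v+1$ units to the budget in Lemma 1, and each member of the closure uses one unit. A *fixed* set supplies at most $c<1$ units per member on average, so it cannot pay for its own conversion. The difficulty is that the closure is random and may select unusually error-prone regions. We smooth the supply over the network, and show that inside any closure the smoothing spreads widely enough to average out the fluctuations.

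**The smoothing operator.** Suppose that the minimum degree is at least $D$. Let $\lambda=D^{-1/9}$, so that $\lambda\le1\le\lambda D$. Let $L$ be the Laplacian of $G$, given by $x^\top Lx=\sum_{uv\in E}(x_u-x_v)^2$, and define
$$R=(I+\lambda L)^{-1}.$$
This is the forest matrix of Chebotarev and Shamis [1997]. It is symmetric and positive definite, and its rows sum to 1. Diagonalizing $L$ gives
$$R^2\preceq R,\qquad \lambda RLR\preceq R,\qquad I-R\preceq\lambda L. \tag{1}$$

Let $a_u$ be the indicator vector of $N(u)$, and let $R_u$ be row $u$ of $R$. The identity $(I+\lambda L)R=I$ reads
$$(1+\lambda d_u)R_{uv}=\mathbb I[u=v]+\lambda(Ra_u)_v.$$
Evaluating it at a smallest entry of column $v$ shows that $R$ is nonnegative. Hence $0\le(Ra_u)_v\le1$, and the same identity gives, for $u\ne v$,
$$R_{uv}\le\frac1{d_u},\qquad (Ra_u)_v\le2d_uR_{uv},\qquad \|R_u\|^2\le R_{uu}\le\frac{2}{\lambda d_u}. \tag{2}$$

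Let $\rho_u=\sum_{v\in N(u)}R_{uv}\le1$ be the share of $u$'s mass that smoothing leaves on her neighbors. Summing the middle inequality of (2) over $v\in N(u)$ yields
$$\|Ra_u\|^2\le a_u^\top Ra_u\le2d_u\rho_u. \tag{3}$$

In a large isolated clique, $\rho_u$ is close to 1. The next lemma, which is deterministic, says that a closure cannot contain many voters of this kind unless its starting set has very large volume.

**Lemma 3.** *For every $U\subseteq V$,*
$$\sum_{u\in\operatorname{cl}(U)}\rho_u\le\lambda\,\bigl(8n+2\operatorname{vol}(U)\bigr).$$

*Proof.* Order $S=\operatorname{cl}(U)$ by listing $U$ first and then the other voters in the order of their addition. Direct each edge inside $S$ from its earlier to its later endpoint. Every $v\in S\setminus U$ has $\operatorname{in}(v)>\operatorname{out}(v)$, and the in-degrees and out-degrees have the same total. Hence
$$\sum_{v\in S}(\operatorname{in}(v)-\operatorname{out}(v))_+=\sum_{v\in S}(\operatorname{out}(v)-\operatorname{in}(v))_+\le\operatorname{vol}(U).$$

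For $v\in S$, define $\varphi(v)=\sum_{x\le v}R_{vx}^2$, where $x$ ranges over $S$. By (2), $0\le\varphi(v)\le2/(\lambda D)=2\lambda^8$. Therefore
$$\sum_{u\to v}(\varphi(v)-\varphi(u))=\sum_{v\in S}\varphi(v)(\operatorname{in}(v)-\operatorname{out}(v))\le2\lambda^8\operatorname{vol}(U). \tag{4}$$

On the other hand, for each edge $u\to v$,
$$\begin{aligned}\varphi(v)-\varphi(u)&=\sum_{u<x\le v}R_{vx}^2+\sum_{x\le u}(R_{vx}^2-R_{ux}^2)\\&\ge\sum_{u<x\le v}R_{vx}^2-\|R_u-R_v\|\,\|R_u+R_v\|.\end{aligned}$$
By (1) and (2),
$$\sum_{uv\in E}\|R_u-R_v\|^2=\operatorname{tr}(RLR)\le\frac{\operatorname{tr}R}{\lambda}\le\frac{2n}{\lambda^2D},$$
$$\sum_{uv\in E}\|R_u+R_v\|^2\le2\sum_vd_v\|R_v\|^2\le\frac{4n}{\lambda}.$$
The product of these two bounds is $8\lambda^6n^2$. So the Cauchy–Schwarz inequality and (4) give
$$\Gamma:=\sum_{u\to v}\ \sum_{u<x\le v}R_{vx}^2\le3\lambda^3n+2\lambda^8\operatorname{vol}(U). \tag{5}$$

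Fix $v\in S$, and list her in-neighbors as $x_0<x_1<\cdots$. The edges into $v$ contribute at least $\sum_jjR_{vx_j}^2$ to $\Gamma$. There are at most $2\lambda d_v$ indices $j<\lambda d_v$, and each has $R_{vx_j}\le1/d_v$. For the other indices, the AM–GM inequality gives
$$R_{vx_j}\le\frac{\lambda}{d_v}+\frac{d_vR_{vx_j}^2}{4\lambda}\le\frac{\lambda}{d_v}+\frac{jR_{vx_j}^2}{4\lambda^2}.$$
Summing over $j$ and $v$, and using (5),
$$\sum_{u\to v}R_{uv}\le3\lambda n+\frac{\Gamma}{4\lambda^2}\le4\lambda n+\frac\lambda2\operatorname{vol}(U).$$

The sum $\sum_{u\in S}\rho_u$ counts each edge inside $S$ twice and each edge of $\partial S$ once. There are at most $\operatorname{vol}(U)$ edges of the latter kind, and each contributes at most $1/D\le\lambda$. The claim follows. ■

We can now bound the expected size of the closure. The bound does not need (T), and it allows extra wrong voters to be chosen after seeing $W$.

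**Lemma 4.** *Suppose that the minimum degree is at least $D$, and that $q_v\le c/(d_v+1)$ for all $v$, where $c<1$. Let $K$ be any set of voters determined by $W$ with $\mathbb E\operatorname{vol}(K)\le n$. Then*
$$(1-c)\,\mathbb E|\operatorname{cl}(W\cup K)|\le\mathbb E\operatorname{vol}(K)+14D^{-1/18}\,n.$$

*Proof.* Let $S=\operatorname{cl}(W\cup K)$, and let $h$ be its indicator vector, so that $h^\top Lh=|\partial S|$. Since $\mathbb E\operatorname{vol}(W\cup K)\le2n$, Lemmas 1 and 3 give
$$\mathbb E|\partial S|\le2n,\qquad \mathbb E\sum_{u\in S}\rho_u\le12\lambda n. \tag{6}$$

As $W\subseteq S$, we have $|\partial S|\ge\sum_{u\in W}(d_u-a_u^\top h)$. Substituting this into Lemma 1,
$$|S|\le\operatorname{vol}(K)+|W|+\sum_{u\in W}a_u^\top h.$$
Write $\sum_{u\in W}a_u=\sum_uq_ua_u+g$, where $g=\sum_u\xi_ua_u$. Separating $u\in S$ from $u\notin S$ shows that $\sum_uq_ua_u^\top h\le c|S|+|\partial S|/D$. Also, $\mathbb E|W|\le n/D$. Let $\psi=Rg$, so that $g=\psi+\lambda L\psi$. We obtain
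$$(1-c)\,\mathbb E|S|\le\mathbb E\operatorname{vol}(K)+\frac{3n}{D}+\lambda\,\mathbb E[\psi^\top Lh]+\mathbb E[\psi^\top h]. \tag{7}$$
We bound the last two terms in turn.

*The boundary term.* By (1), Lemma 2 applied to the vectors $R^{1/2}a_u$, and (3),
$$\lambda\,\mathbb E[\psi^\top L\psi]\le\mathbb E[g^\top Rg]\le2\sum_uq_u\,a_u^\top Ra_u\le4n.$$
By Cauchy–Schwarz and (6),
$$\lambda\,\mathbb E[\psi^\top Lh]\le\lambda\sqrt{\mathbb E[\psi^\top L\psi]\cdot\mathbb E|\partial S|}\le\sqrt{8\lambda}\;n.$$

*The interior term.* Define the deterministic quantities $t_v=\sum_uq_u(Ra_u)_v^2$. Lemma 2 gives $\mathbb E\psi_v^2\le2t_v$. Applying Cauchy–Schwarz twice,
$$\mathbb E[\psi^\top h]\le\sum_v\sqrt{2t_v\Pr[v\in S]}\le\Bigl(2n\,\mathbb E\sum_{v\in S}t_v\Bigr)^{1/2}.$$
In $\sum_{v\in S}t_v$, a voter $u\in S$ contributes at most $q_u\|Ra_u\|^2\le2\rho_u$. For $u\notin S$ and $v\in S$, inequality (2) gives $q_u(Ra_u)_v^2\le q_u(Ra_u)_v\le2R_{uv}$. Moreover,
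$$\sum_{u\notin S,\;v\in S}R_{uv}=h^\top(I-R)h\le\lambda|\partial S|.$$
By (6), $\mathbb E\sum_{v\in S}t_v\le24\lambda n+4\lambda n$. Hence $\mathbb E[\psi^\top h]\le\sqrt{56\lambda}\;n$.

Finally, $3/D+\sqrt{8\lambda}+\sqrt{56\lambda}\le14\sqrt\lambda=14D^{-1/18}$, so (7) proves the lemma. ■

Our main theorem follows by a blowing-up argument, a familiar device in concentration of measure.

**Theorem 2.** *Assume (T). Suppose that the minimum degree is at least $D$, and that $q_v\le c/(d_v+1)$ for all $v$, where $c<1$. For every*
$$\delta>\frac{14D^{-1/18}}{1-c},$$
*with high probability at most $\delta n$ voters ever hold a wrong ranking. In particular, if $D>(28/(1-c))^{18}$, then all majority-consistent rules are accurate in the limit under every deliberation.*

*Proof.* We may assume that $\delta<1$. Let $\alpha=(1-c)\delta-14D^{-1/18}\in(0,1)$, and define
$$F(U)=\min\{\operatorname{vol}(K):|\operatorname{cl}(U\cup K)|>\delta n\}.$$
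If $K$ is feasible for $U$, then $K\cup(U\setminus U')$ is feasible for $U'$. Thus $F$ satisfies the hypothesis of Lemma 2.

We claim that $\mathbb EF(W)\ge\alpha n$. This is immediate if $\mathbb EF(W)>n$. Otherwise it follows from Lemma 4, with $K$ a minimizer for $W$. By Lemma 2, $F(W)>\alpha n/2$ with high probability. In that event $K=\emptyset$ is infeasible, so $|\operatorname{cl}(W)|\le\delta n$, and Lemma 1 applies. For the last assertion, choose $\delta<1/2$. ■

The proof gives more: the conclusion survives a coalition of volume up to $\alpha n/2$ that is selected after the conversations and behaves arbitrarily.

Next we show that the constant 1 cannot be increased, whatever the voting rule and the minimum degree.

**Theorem 3.** *Let $d\ge3$ be odd, and let $1/(d+1)<\theta\le1$. There exist $\epsilon>0$ and a sequence of networks with $n\to\infty$, minimum degree $d$, and maximum degree $O(\log n)$, each with a fixed order of its voters, such that the following holds. Suppose that every voter of degree $d$ starts with a given ranking $\tau$ with probability at least $\theta$, and that each voter revises once in the fixed order. Then, for any majority-consistent local rules, all voters end with $\tau$ with probability at least $\epsilon$.*

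The construction is in Appendix B. Its idea is to attach each voter of degree $d=2k+1$ to $d$ hubs that revise one after another. The first $k+1$ hubs see her initial vote. If they all adopt $\tau$, she follows them, and she then supports $\tau$ before the other $k$ hubs. A hub therefore sees a fraction of about $(k+(k+1)\theta)/(2k+1)$ in favor of $\tau$. This exceeds $1/2$ exactly when $\theta>1/(d+1)$.

If the hypothesis of Theorem 3 holds for the same $\tau$ under two different ground truths, then *no* voting rule is accurate in the limit under both. Indeed, its output on the unanimous profile is wrong under at least one of them.

Now let $c>1$ and $D$ be given. Choose an odd $d\ge D$ with $\theta=c/(d+1)<1/2$, and take two rankings as the possible truths. Let each voter of degree $d$ start with the false one with probability $\theta$, and with the true one otherwise. Let all other voters start with the truth. All hypotheses of Theorem 2 hold except $c<1$, and every rule fails.

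## 6 Two Noise Models

**Gaussian conversations.** Consider the equal variance model of Procaccia et al. [2015] with equal weights. Alternative $a$ has quality $\mu_a$, and each edge independently draws an estimate from $\mathcal N(\mu_a,\nu^2)$ for each $a$. A voter initially ranks the alternatives by their average estimates on her edges. Without deliberation, PM-c rules are accurate in the limit for every $\nu$. With deliberation, voters need enough friends, and we can say how many.

**Theorem 4.** *Fix distinct qualities whose smallest gap $\Delta$ is attained by exactly one pair. Let*
$$s=\frac{\Delta}{\sqrt2\,\nu},\qquad \ell=\ln\frac1{s^2},\qquad D^*=\frac{2\ell+\ln\ell-\ln\pi}{s^2}.$$
*For every $\eta>0$, the following hold for all sufficiently large $\nu$.*

1. *On networks of minimum degree at least $D^*+\eta/s^2$, all majority-consistent rules are accurate in the limit under every deliberation.*
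2. *There are networks of minimum degree at least $D^*-\eta/s^2$, with fixed orders of revision, on which no rule is accurate in the limit both for the given qualities and for those obtained by exchanging the closest pair.*

*Proof.* Let $\tau$ be $\sigma^*$ with the closest pair exchanged. Consider a voter of degree $d$, and put $t=s\sqrt d$. She inverts a pair with gap $b\Delta$ with probability $\Phi(-bt)$, where $\Phi$ is the standard normal distribution function. For $b>1$ this is $o(\Phi(-t))$ as $t\to\infty$. Hence her error probability and her probability of starting with $\tau$ are both $(1+o(1))\Phi(-t)$.

We have $\Phi(-t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ and $d=t^2e^\ell$. So, uniformly for $s\le1$, either probability multiplied by $d+1$ equals $(1+o(1))H(t)$, where
$$H(t)=\frac{t\,e^{\ell-t^2/2}}{\sqrt{2\pi}}.$$
The function $H$ decreases for $t\ge1$. At $t^2=2\ell+\ln\ell-\ln\pi+x$, it tends to $e^{-x/2}$ as $\nu\to\infty$, uniformly for bounded $x$.

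For part 1, it follows that $(d_v+1)q_v\le e^{-\eta/4}<1$ for all voters once $\nu$ is large. Condition (T) holds for each fixed $\nu$, and $D^*\to\infty$ as $\nu\to\infty$. Theorem 2 therefore applies.

For part 2, let $d$ be the least odd integer that is at least $D^*-\eta/s^2$. Let $\theta$ be the probability that a voter of degree $d$ starts with $\tau$. Then $(d+1)\theta\to e^{\eta/2}>1$. Under the exchanged qualities, $\tau$ is the truth, and she starts with it with probability $1-o(1)\ge\theta$. Theorem 3 applies under both ground truths. ■

**Binary conversations.** In the model of Conitzer [2013], there are two alternatives, and each conversation favors the correct one with probability $p\in(1/2,1)$. A voter starts with the majority of her conversations; we break ties by a fair private coin. Let $Q_d(p)$ be the error probability at degree $d$, and let
$$\kappa(p)=\max_{d\text{ odd}}\,(d+1)\,Q_d(p).$$
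Since $Q_d(p)$ decays exponentially in $d$, the maximum is locally taken over finitely many terms. So $\kappa$ is continuous and strictly decreasing, from $\infty$ to $0$. Define $p_c$ by $\kappa(p_c)=1$. Numerically, $p_c\approx0.7008$, and the maximum is attained at $d=7$. This is the exact threshold for trusting a unanimous verdict, with no assumption on degrees.

**Theorem 5.** *If $p>p_c$, then on every sequence of networks, with high probability no deliberation reaches a wrong consensus. If $p<p_c$, there are networks and fixed orders of revision that produce a wrong consensus with probability bounded away from zero, and on which no rule is accurate in the limit under both ground truths.*

*Proof.* If $p<p_c$, then $(d+1)Q_d(p)>1$ for some odd $d$, and $d\ge3$ because $Q_1(p)<1/2$. Theorem 3 applies under both ground truths with $\theta=Q_d(p)$.

Let $p>p_c$. Put $b_v=1$ if $d_v$ is odd and $b_v=2$ otherwise, and write $b(U)=\sum_{v\in U}b_v$. Adding $v$ while forming a closure shrinks the edge boundary by at least $b_v$. Hence
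$$b(\operatorname{cl}(W))\le\sum_{v\in W}(d_v+b_v).$$
For even $d$, the standard identity $Q_d=Q_{d-1}$ gives $(d+2)Q_d\le2d\,Q_{d-1}\le2\kappa(p)$. The right-hand side thus has mean at most $\kappa(p)\,b(V)$. It is concentrated by Lemma 2, applied to half of it. Since $\kappa(p)<1$ and $b(V)\ge n$, with high probability $\operatorname{cl}(W)\ne V$, and Lemma 1 applies. ■

## 7 Synchronous and Random Order

In Theorem 3, most voters keep their initial opinion until the cascade reaches them. If everyone revises at the same rate, initial errors are corrected before they can be exploited, and on networks of large minimum degree Condorcet's threshold returns.

**Theorem 6.** *For all $0<\delta<\gamma<1/2$, there exists $D$ with the following property. Assume (T), minimum degree at least $D$, and $q_v\le1/2-\gamma$ for all $v$. Suppose that either*

1. *all voters revise at every step, or*
2. *voters revise at the rings of independent rate-one Poisson clocks, which are independent of the initial votes, and the maximum degree is $o(n)$.*

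*Then with high probability at most $\delta n$ voters ever obtain a wrong ranking from a revision. Consequently, all majority-consistent rules are accurate in the limit, whenever the election is held.*

The proof is in Appendix C. Its plan is to let early revisions thin out the errors and then control their spread by a monotone growth process. Morris [2011] follows a similar plan for Glauber dynamics on high-dimensional lattices.

## 8 Discussion

**Small degrees.** The critical constant is exactly $1/2$ over all networks, and it tends to 1 as the minimum degree grows. We have not determined it for each intermediate minimum degree. The degree bound in Theorem 2 is very large, and we made no attempt to optimize it. In the binary model, we do not know whether $p_c$ is also the threshold for the majority verdict.

**Other local rules.** Initial votes may use arbitrary weights, but our deliberation treats all panel members equally. The results also do not cover deliberation by Borda count, which is not majority-consistent. Finding the corresponding thresholds would show whether PM-c rules are more robust than scoring rules when used by the voters themselves.

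**Bootstrap percolation.** Lemma 4 uses the distribution of the seeds only through their probabilities and the first part of Lemma 2. It therefore applies to any pairwise independent seeds, on every graph of large minimum degree.

## References

[Auletta *et al.*, 2015] V. Auletta, I. Caragiannis, D. Ferraioli, C. Galdi, and G. Persiano. Minority becomes majority in social networks. In *Proc. of 11th WINE*, 2015.

[Bauer and Haret, 2026] R. Bauer and A. Haret. You all need to hear this: Wisdom of crowds with deliberating jurors. arXiv:2610.07104, 2026.

[Berger, 2001] E. Berger. Dynamic monopolies of constant size. *Journal of Combinatorial Theory, Series B*, 83(2), 2001.

[Braha and de Aguiar, 2026] D. Braha and M. A. M. de Aguiar. Majority correctness in social networks: From well-mixed electorates to complex networks. arXiv:2607.14288, 2026.

[Bredereck and Elkind, 2017] R. Bredereck and E. Elkind. Manipulating opinion diffusion in social networks. In *Proc. of 26th IJCAI*, 2017.

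[Brill *et al.*, 2016] M. Brill, E. Elkind, U. Endriss, and U. Grandi. Pairwise diffusion of preference rankings in social networks. In *Proc. of 25th IJCAI*, 2016.

[Caragiannis *et al.*, 2013] I. Caragiannis, A. D. Procaccia, and N. Shah. When do noisy votes reveal the truth? In *Proc. of 14th EC*, 2013.

[Caragiannis *et al.*, 2014] I. Caragiannis, A. D. Procaccia, and N. Shah. Modal ranking: A uniquely robust voting rule. In *Proc. of 28th AAAI*, 2014.

[Chebotarev and Shamis, 1997] P. Chebotarev and E. Shamis. The matrix-forest theorem and measuring relations in small social groups. *Automation and Remote Control*, 58(9), 1997.

[Conitzer, 2013] V. Conitzer. The maximum likelihood approach to voting on social networks. In *Proc. of 51st Allerton*, 2013.

[Efron and Stein, 1981] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3), 1981.

[Gavinsky *et al.*, 2015] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47(1), 2015.

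[Goles and Olivos, 1980] E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 30(2), 1980.

[Haddadan and Gao, 2026] S. Haddadan and J. Gao. Social learning of ranking: Getting the top right despite local herding. arXiv:2610.15896, 2026.

[Mitsche *et al.*, 2017] D. Mitsche, X. Pérez-Giménez, and P. Prałat. Strong-majority bootstrap percolation on regular graphs with low dissemination threshold. *Stochastic Processes and their Applications*, 127(9), 2017.

[Morris, 2011] R. Morris. Zero-temperature Glauber dynamics on $\mathbb Z^d$. *Probability Theory and Related Fields*, 149, 2011.

[Mossel *et al.*, 2014] E. Mossel, J. Neeman, and O. Tamuz. Majority dynamics and aggregation of information in social networks. *Autonomous Agents and Multi-Agent Systems*, 28(3), 2014.

[Procaccia *et al.*, 2015] A. D. Procaccia, N. Shah, and E. Sodomka. Ranked voting on social networks. In *Proc. of 24th IJCAI*, 2015.

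[Rapaport *et al.*, 2011] I. Rapaport, K. Suchan, I. Todinca, and J. Verstraëte. On dissemination thresholds in regular and irregular graph classes. *Algorithmica*, 59(1), 2011.

[Tamuz and Tessler, 2015] O. Tamuz and R. J. Tessler. Majority dynamics and the retention of information. *Israel Journal of Mathematics*, 206, 2015.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A voter $v\notin S$ has at most $d_v/2$ neighbors in $S$. For either parity of $d_v$, a strict majority of her panel therefore lies outside $S$. Part 1 follows by induction on the steps.

For part 2, note that $|U|+|\partial U|\le\operatorname{vol}(U)$. Adding a voter $v$ with $r>d_v/2$ neighbors in the current set changes its size plus its boundary by $d_v+1-2r\le0$. ■

*Proof of Lemma 2.* For part 1, it suffices to treat scalars $x_v$. We use the orthogonal decomposition of a function of independent variables [Efron and Stein, 1981]. It gives $\xi_v=\sum_{T\ne\emptyset}\xi_{v,T}$, where $T$ ranges over sets of conversations and signals. Components with different $T$ are orthogonal, and $\xi_{v,T}=0$ unless $v$ observes every variable in $T$. Each variable is observed by at most two voters, so
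$$\mathbb E\Bigl(\sum_vx_v\xi_{v,T}\Bigr)^2\le2\sum_vx_v^2\,\mathbb E\xi_{v,T}^2.$$
Sum over $T$ and use $\mathbb E\xi_v^2\le q_v$.

For part 2, fix $M$ and let $W'=\{v\in W:d_v\le M\}$. By (T), $\mathbb E|F(W)-F(W')|\le\beta(M)n$. The variable $F(W')$ depends on at most $(M+1)n$ independent variables, and changing one of them changes it by at most $2(M+1)$. The Efron–Stein inequality bounds the variance by half the sum of the squares of these maximal changes. Hence
$$\mathbb E|F(W)-\mathbb EF(W)|\le2\beta(M)n+\sqrt{2(M+1)^3n}.$$
Divide by $n$, let $n\to\infty$, and then let $M\to\infty$. ■

## B Every Rule Fails Above the Threshold

*Proof of Theorem 3.* Write $d=2k+1$, and choose $\theta'$ with $1/(d+1)<\theta'<\min(\theta,1/2)$. Then $(k+1)(1-2\theta')<k$. For $i\ge1$, let
$$n_i=n_0+\left\lceil\frac{\ln i}{(\theta-\theta')^2}\right\rceil.$$
The differences $n_{i+2k}-n_i$ are bounded independently of $i$ and $n_0$. We can therefore choose $n_0>d$ so large that
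$$k\,n_i>(k+1)(1-2\theta')\,n_{i+2k}\ \text{ for all }i\ge1,\qquad \sum_{i\ge1}e^{-2(\theta-\theta')^2n_i}\le\frac12. \tag{8}$$

*The network.* For $T>2k$, take hubs $h_1,\dots,h_{T+2k}$ and blocks $B_1,\dots,B_T$, where $B_i$ has $n_i$ voters. Join every voter of $B_i$ to $h_i,\dots,h_{i+2k}$. There are no other edges. Block voters have degree $d$, and hubs have degree between $n_0$ and $d\,n_T=O(\log n)$.

*The order.* The hubs revise in increasing order of index. The voters of $B_i$ revise immediately after $h_{i+k}$.

*The initial votes.* No two block voters are adjacent, so their initial votes are independent. Consider the event that all voters of $B_1,\dots,B_{2k}$ start with $\tau$, and that at least a $\theta'$ fraction of every later block does. By Hoeffding's inequality and (8), its probability is at least
$$\epsilon=\tfrac12\,\theta^{\,n_1+\cdots+n_{2k}},$$
which does not depend on $T$.

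*The cascade.* On this event, we show by induction that every revision returns $\tau$. When a voter of $B_i$ revises, $k+1$ of her $2k+1$ neighbors have already revised, so she adopts $\tau$.

Now consider hub $h_j$. If $j\le2k$, all its neighbors started with $\tau$ and still hold it. If $j>T+k$, all its neighbors have revised. In the remaining case, its neighbors form the $k$ revised blocks $B_{j-2k},\dots,B_{j-k-1}$, together with at most $k+1$ unrevised blocks of size at most $n_j$. The number of neighbors holding $\tau$ minus the number of other neighbors is thus at least
$$k\,n_{j-2k}-(k+1)(1-2\theta')\,n_j,$$
which is positive by (8). A strict majority of the neighbors is also a strict majority of the panel, so $h_j$ adopts $\tau$. ■

## C Proof of Theorem 6

Let $\zeta=\delta e^{-8/\gamma}/4$, write $p_v=|P_v|$, and define
$$K=\{v:|P_v\cap W|>(1-\gamma)p_v/2\},\qquad F(U)=\sum_v\Bigl(|P_v\cap U|-\bigl(\tfrac12-\tfrac{3\gamma}4\bigr)p_v\Bigr)_+.$$
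Each $v\in K$ contributes at least $\gamma p_v/4\ge\gamma(d_v+1)/8$ to $F(W)$, so $\operatorname{vol}(K)\le8F(W)/\gamma$. A voter $u$ belongs to at most $d_u+1$ panels, so Lemma 2 applies to $F$.

We use Theorem 1.1 of Gavinsky et al. [2015] in the following form. If $r$ indicators are functions of independent variables, and each variable affects at most two of them, then their sum exceeds its mean by $\epsilon r$ or more with probability at most $e^{-\epsilon^2r}$. This gives $\mathbb EF(W)\le\sum_vp_ve^{-\gamma^2p_v/16}$. For $D$ large, we conclude that $\operatorname{vol}(K)\le\zeta n$, both in expectation and with high probability.

**Synchronous updates.** After the first step, all voters outside $K$ hold $\sigma^*$. By Lemma 1, at most $\operatorname{vol}(K)$ voters are ever wrong from then on.

**Poisson clocks.** Let $T_u$ be the first ring of $u$'s clock, and let $b_v(t)=|\{u\in P_v:T_u\ge t\}|$. We define a growing set $S_t$ with $S_0=K$. Call $v\notin S_{t-}$ *exposed* at time $t$ if more than half of $P_v$ lies in
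$$S_{t-}\cup\{u\in W:T_u\ge t\}.$$
Add a voter to $S_t$ when her clock rings while she is exposed. By induction on the rings, the displayed set contains everyone who is wrong just before $t$, and $S_\infty$ contains everyone who ever obtains a wrong ranking from a revision.

Let an exposed voter $v$ have $r_v$ neighbors in $S_{t-}$. Since $v\notin K$, we have $r_v>\gamma p_v/2$. Also, $r_v+b_v(t)\ge(d_v+1)/2$, so adding $v$ raises $|S|+|\partial S|$ by at most $2b_v(t)$. Let $Y_t$ be $\operatorname{vol}(K)$ plus the sum of these bounds over all additions up to time $t$. Then
$$|S_t|+|\partial S_t|\le Y_t,\qquad \sum_{v\text{ exposed at }t}p_v\le\frac{2Y_{t-}}\gamma.$$

The clocks have rate one, so
$$\mathcal M_t=Y_t-Y_0-\int_0^t\sum_{v\text{ exposed at }x}2b_v(x)\,dx$$
is a martingale. Let $Z_v=\int_0^\infty(b_v(t)-p_ve^{-t/2})_+\,dt$ and $Z=\sum_vZ_v$. We obtain
$$Y_t\le\operatorname{vol}(K)+2Z+\mathcal M_t+\frac4\gamma\int_0^te^{-x/2}\,Y_x\,dx.$$
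Grönwall's inequality, applied in expectation and pathwise, gives
$$\mathbb EY_\infty\le e^{8/\gamma}\,\mathbb E[\operatorname{vol}(K)+2Z],\qquad Y_\infty\le e^{8/\gamma}\Bigl(\operatorname{vol}(K)+2Z+\sup_t|\mathcal M_t|\Bigr). \tag{9}$$

*Bounding $Z$.* The variable $b_v(t)$ is binomial with parameters $p_v$ and $e^{-t}$. Apply the inequality $(x-y)_+\le x^2/(4y)$ with $x=b_v(t)-p_ve^{-t}$ and $y=p_v(e^{-t/2}-e^{-t})$. It shows that the integrand of $Z_v$ has mean at most $e^{-t/2}/2$. For each fixed $t>0$, this mean tends to zero as $p_v\to\infty$, by Hoeffding's inequality. By dominated convergence, $\mathbb EZ_v=z(p_v)$ for a function $z$ that tends to zero. Choose $D$ so large that $\mathbb EZ\le\zeta n/2$.

Let $d_{\max}$ be the maximum degree, and fix $M$. Voters with $p_v>M$ contribute at most $n\sup_{p>M}z(p)$ to $\mathbb EZ$. Every other $Z_v$ is at most $\sum_{u\in P_v}T_u$, so it has second moment at most $2M^2$. It is also independent of all but $M(d_{\max}+1)$ of the terms. The sum of these remaining terms thus has variance $o(n^2)$. Letting $M\to\infty$ shows that $\mathbb E|Z-\mathbb EZ|=o(n)$, so $Z\le\zeta n$ with high probability.

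*Bounding $\mathcal M$.* The jumps of $\mathcal M$ are those of $Y$, and each is at most $2(d_{\max}+1)$. By Doob's inequality and (9),
$$\mathbb E\sup_t\mathcal M_t^2\le8(d_{\max}+1)\,\mathbb EY_\infty=o(n^2).$$
Using (9) again, $|S_\infty|\le4e^{8/\gamma}\zeta n=\delta n$ with high probability.

**The election.** In both cases, with high probability at most $|W|+\delta n$ voters are ever wrong. By Lemma 2, $|W|$ is concentrated around its mean, which is at most $(1/2-\gamma)n$. Since $\delta<\gamma$, with high probability a strict majority holds $\sigma^*$ at all times. ■
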